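# ONE HONEST PLAYER AND RARE FORCED MOVES MAKE EVERY EQUILIBRIUM OF RATIONAL SECRET SHARING NEARLY FAIR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*We study the rational secret sharing problem of Halpern and Teague [1]. Known schemes for ordinary channels offer the players a good equilibrium and rely on them to choose it. Ong et al. [2] and Moses and Pandu Rangan [3] used a minority of honest players to build such equilibria. We use one honest player to remove the bad ones.*

*We give an m-out-of-n scheme with perfect secrecy, polynomial-size shares and a non-interactive dealer for asynchronous point-to-point networks. In every Nash equilibrium, all active players obtain the secret with probability at least 1−ε. Fewer than m of the active players may be rational, so one honest player suffices when m players meet. Nobody needs to know who she is, and the others may form coalitions, use side channels and schedule the messages. We assume that the secret is hard enough to guess relative to the utilities, and that each rational player either keeps her checking keys to herself or knows one honest player. We also assume that each prescribed message of a rational player is sent, whatever she intends, with probability at least δ. Both ε and δ may be exponentially small.*

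*A second, n-out-of-n scheme needs no forced moves and no restriction on keys. It requires that the rational players know who is honest and can reach the honest players privately beforehand. Its shares are exponentially long and its secrecy is statistical.*

## 1. INTRODUCTION

### 1.1. Background

In an *m-out-of-n* secret sharing scheme [4], any *m* shares determine the secret and fewer reveal nothing. A rational player wants to learn the secret and may prefer that others do not. She therefore has a reason to collect the other shares and withhold her own. The usual remedy hides the secret in one of many iterations, so that a player who stops early will probably learn nothing.

This makes cooperation an equilibrium, but it does not make the players cooperate. If all of them are rational, silence is an equilibrium too. If the protocol has a known last round, backward induction even selects silence [1]. Micali and shelat [5] argued that reconstruction should not depend on what the players believe about one another, and they achieved this with a verifiable trusted channel.

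Moses and Pandu Rangan [3] place a few honest players in an asynchronous, information theoretic setting. An honest player will send a last message that no rational player would send. We ask whether backward induction can start from that message and force everybody else to cooperate.

### 1.2. Our results

Theorem 1 gives a positive answer under the assumptions of Section 3.2. Suppose that utilities lie in $[0,1]$, that learning the secret is worth at least $g$, and that no value of the secret has probability above $2^{-13}g^5$. If at least $m$ players are active and fewer than $m$ of them are rational, then **every** Nash equilibrium gives all of them the secret with probability at least $1-\varepsilon$. The bound on the number of rational players is the best possible, since a coalition of $m$ can reconstruct alone. The protocol has $O((n+\log\frac1\varepsilon)/g^2)$ iterations at most and $O(1/g^2)$ in expectation. In an iteration, each player takes two turns.

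Theorem 1 addresses two directions proposed in [3], namely asynchronous point-to-point communication and larger coalitions. Two of its assumptions deserve attention. First, each prescribed message is forced with a probability $\delta>0$, which may be negligible. Second, a rational player must be able to recognize true messages, either by keeping her checking keys to herself or by knowing one honest player.

Theorem 2 removes the forced moves for $m=n$. It applies when the rational players know the honest set and can hand messages to its members privately before the run. The price is exponential share size and a secrecy error of $\varepsilon$. Proposition 3 shows that, without forced moves, an honest player and some secrecy error are both necessary, as are $\Omega(\log\frac1\varepsilon)$ rounds in the worst case.

### 1.3. Organization

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 presents the protocol and proves Theorem 1. Section 5 removes the forced moves, and Section 6 lists open questions. Two short proofs are deferred to the appendices.

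## 2. RELATED WORK

In [2], Ong, Parkes, Rosen and Vadhan obtained fairness in two broadcast rounds from a random set of $\omega(\log n)$ honest players. Their solution concept is a set-valued analogue of trembling hand perfection. Their protocol is faster than ours and works with any threshold scheme. Ours needs a special dealer, but it allows a single honest player in any position, and it covers coalitions, side channels and all equilibria.

In [3], Moses and Pandu Rangan used $k+1\ge3$ honest players on an asynchronous broadcast channel. Their theorem concerns the prescribed strategies. It asserts resilience to coalitions of size below $k$ and approximate resilience up to size $m-1$.

In [5], the dependence on beliefs is removed by a trusted channel. Our honest player is an ordinary participant, who holds one share and is unknown to the dealer.

Without honest players, good exact or approximate equilibria were built by Gordon and Katz [6], Abraham et al. [7], Kol and Naor [8] and Dani et al. [9]. Fuchsbauer, Katz and Naccache [10] handled asynchronous point-to-point networks under computational assumptions. Asharov and Lindell [11] studied when the dealer must know the utilities. We know of no earlier scheme for ordinary channels in which all Nash equilibria are fair.

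Several of our tools are borrowed. Hiding the secret among fake iterations goes back to Tompa and Woll [12]. Opening a candidate before revealing whether it is real is used in [8, 10]. Our checking keys follow Rabin and Ben-Or [13], and forced moves are a one-sided form of Selten's trembles [14]. The effect of committed players on backward induction is known from Kreps et al. [15]. Dutta and Sen [16] showed that one partially honest agent helps in Nash implementation by a central mechanism. Our contribution is the rule by which honest players end the exchange, and the proof that it constrains every equilibrium.

## 3. DEFINITIONS AND ASSUMPTIONS

The secret $s$ has distribution $D$ on a finite set $Y$, and $d=\max_yD(y)$. The set of active players is fixed and public, and the other players take no part. A set $H$ of active players is honest and follows the protocol. Neither the dealer nor the honest players know $H$.

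### 3.1. Definitions

**Definition 3.1**: The remaining active players are *rational* and are partitioned into *coalitions*, possibly of size one. A coalition acts as one player, with one view and one guess.

**Definition 3.2**: Each player privately maintains a *guess* in $Y$, and her last guess counts. She need not know that the run has ended. The utility $u_C(Z)\in[0,1]$ of a coalition $C$ depends on the set $Z$ of players whose guesses equal $s$.

**Definition 3.3**: The utilities have *gap* $g$ if, whenever $C\subseteq Z$ and $C\cap Z'=\emptyset$,
$$u_C(Z)\ge u_C(Z')+g\qquad\text{and}\qquad u_C(Z')\le u_C(\emptyset).$$
The second condition says that a coalition that fails to learn does not benefit when others learn.

**Definition 3.4**: The *setting* consists of $H$, the coalitions, their utilities and a private signal for each coalition. It is drawn from an arbitrary finite distribution, independently of the secret and the dealer's coins. A coalition knows its members, utility and signal, which form its *type*. A strategy profile is a *Nash equilibrium* if no type can raise its expected utility by changing its strategy.

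The dealer will prepare numbered messages, called *pieces*. Each piece has one owner, and every player gets a key for checking it.

**Definition 3.5**: A coalition *releases* its piece $t$ by sending pieces $1,\dots,t$ to all players. Its *turn* for piece $t$ comes when it has first certified pieces $1,\dots,t-1$, in the sense of Assumption 4.

### 3.2. Assumptions

1. Players are joined by asynchronous point-to-point channels, and every message is eventually delivered. The scheduler may read all messages and may be controlled by rational players.
2. Rational players may send arbitrary messages and use side channels and mediators. The scheduler and mediators have no information about the dealing beyond what the players send.
3. The game is finite. Apart from releases and the messages of honest players, at most $M$ checks are made on strings presented as pieces. Computation is unrestricted.
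4. Each type of coalition satisfies one of two conditions. **(a)** Its behaviour depends on its keys only through their verdicts on the strings it receives. It *certifies* the strings that pass. **(b)** It knows an honest player and can identify her messages. It *certifies* the pieces received from her, and may use its keys in any way.
5. When a coalition's turn for piece $t$ comes, an independent coin $c_t$ comes up 1 with a fixed probability of at least $\delta$. If $c_t=1$, the piece is released, and we call this a *forced move*. Only that coalition sees the coin. It can also release the piece deliberately at its turn, which looks the same to everyone else.

The dealer knows $D$, $g$, $\delta$ and $M$. The share size depends on $M$ only through $\log M$.

## 4. OUR PROTOCOL

We describe the case $m=n$ first. The protocol is a sequence of two-stage iterations. Stage 1 opens a candidate $y_j$, and stage 2 opens an indicator $b_j$ that says whether $j$ is the true iteration.

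Most iterations have a small chance of being true. Each player $k$ also has a special iteration $J_k$ with a much larger chance, and she speaks last in its stage 1. **An honest player $k$ opens that candidate to everyone and then never contributes another piece.**

We use the parameters
$$\alpha=\frac g8,\quad \beta=\frac{g^2}{64},\quad w=\Big\lceil\frac1\beta\Big\rceil,\quad J_k=\Big(\Big\lceil\ln\frac2\varepsilon\Big\rceil+k\Big)w,\quad R=J_n,\quad T=2nR.$$
Let $p_j=\alpha$ for $j\in\{J_1,\dots,J_{n-1}\}$, let $p_R=1$, and let $p_j=\beta$ otherwise. We regard $Y$ as a subset of a finite field $\mathbb F$, whose size is fixed below.

Table 1. The dealer's algorithm

> **Choose the values:**
>
> - Draw $r\in\{1,\dots,R\}$ with $\Pr(r=j\mid r\ge j)=p_j$. Set $b_r=1$ and $b_j=0$ for $j\ne r$.
> - Set $y_r=s$. Moving away from $r$ in both directions, let each candidate copy its neighbour with probability $\beta$, and otherwise draw it afresh from $D$.
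>
> **Create the pieces:** For each of the $2R$ stages, independently:
>
> - Split the value of the stage into $n$ random additive shares.
> - Give player $k$ her *piece*, a uniformly random polynomial of degree at most $n$ whose constant term is her additive share.
> - For each piece $P$, give each player a *key* $(x,P(x))$, with a fresh uniform $x\in\mathbb F\setminus\{0\}$.
>
> **Number the pieces** $1,\dots,T$, stage by stage. Within a stage the owners appear in increasing order, except that $k$ is last in stage 1 of iteration $J_k$. Thus $y_j$ is completed by piece $T_j=(2j-1)n$.

Table 2. The algorithm of honest player $k$

> Keep a store of pieces, initially empty. The *prefix* is the longest sequence of stored pieces $1,\dots,\ell$.
>
> - **Check:** If a polynomial of degree at most $n$ arrives from anyone as a missing piece $t$, and it agrees with the key for $t$, store it.
> - **Contribute:** If piece $\ell+1$ is your own, $\ell+1\le T_{J_k}$, and the prefix shows no indicator 1, store that piece.
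> - **Forward:** Whenever the prefix grows, send its new pieces to all players.
> - **Guess:** If the prefix shows $b_j=1$, guess $y_j$. Otherwise guess the last candidate it shows. If this gives no element of $Y$, guess a fixed one.

**Protocol Analysis**

Let $h=\min H$. The last piece of $h$ gives everyone a valuable candidate and asks nothing in return. The rational players just before her want that candidate, so they contribute, and so do the players before them. A rational player $k<h$ could keep her own special candidate to herself, but the next $w$ iterations are worth more to her.

It matters that $h$ then stops contributing. If she went on, a player in a later iteration might believe that no such gift lay ahead. Because she stops, a piece can matter only while the gift is still to come, whatever anyone believes about $H$.

**The size of the field:** Put $\zeta=M(n+1)/(|\mathbb F|-1)$, and choose $\mathbb F$ large enough that
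$$\zeta\le\frac{\varepsilon g\beta^2}{12n}\Big(\frac{\beta\delta}3\Big)^T.\tag{4.1}$$

**Theorem 1.** *Let $2\le m\le n$, let $g,\delta,\varepsilon\in(0,1)$, and let $d\le2^{-13}g^5$. The scheme above, extended to $m<n$ in part (6) of the proof, is a perfect m-out-of-n secret sharing scheme. Suppose that Assumptions 1–5 hold, the utilities have gap $g$, at least $m$ players are active, and fewer than $m$ of them are rational. Then:*

- *a Nash equilibrium exists;*
- *in every Nash equilibrium, all active players guess the secret with probability at least $1-\varepsilon$;*
- *at most $R$ iterations are completed, and $O(1/g^2)$ in expectation;*
- *the share size is polynomial in $n$, $1/g$, $\log\frac1\varepsilon$, $\log\frac1\delta$, $\log M$ and $\log|Y|$.*

**Proof** Until part (6) we take $m=n$, so that $H$ is nonempty. Write $J=J_h$ and $j^*=\min(r,J)$. The hypothesis on $d$ says that $d\le g\beta^2/2$. Since every $p_j\ge\beta$,
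$$\Pr(y_{j^*}\ne s)\le\Pr(r>J_1)\le(1-\beta)^{J_1}\le\varepsilon/2.\tag{4.2}$$
We establish six claims.

1. Forgeries can be ignored at a small cost.
2. At the end of a run, the rational players together know little more than the honest players.
3. Every coalition loses in expectation if the run stops before $y_{j^*}$ is opened.
4. In equilibrium, it is very unlikely that $y_{j^*}$ is opened and somebody guesses another value.
5. In equilibrium, it is very unlikely that the run stops before $y_{j^*}$ is opened.
6. The secrecy and costs are as stated, and the argument extends to $m<n$.

**To show (1),** call a piece *exposed* if its owner is rational or has already contributed it. In the *ideal game*, a string passes a check exactly when it is the true piece and that piece is exposed. Appendix A shows that, for any strategies, the real and ideal runs can be coupled to differ with probability at most $\zeta$.

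Fix a Nash equilibrium of the real game and play it in the ideal game. Let $u^k$ be the utility of the coalition containing $k$, or 0 if $k$ is honest. At most one coalition contains $k$ in any setting, so we may add the equilibrium inequalities of all types that contain $k$. This gives:

> **(E)** No change in the strategies of the types containing $k$ raises $\mathbb E[u^k]$ by more than $\eta=2\zeta$.

Parts (2) to (5) take place in the ideal game.

**To show (2),** note that forwarding leaves all honest players with the same final prefix. Let $\tau$ be its length. At the end of the run,
$$\text{a piece with an honest owner is exposed if and only if its index is at most }\tau.\tag{4.3}$$
Player $h$ never contributes to stage 2 of iteration $J$, so $\tau<T_J+n$.

Call the run *complete* if $\tau\ge T_{j^*}$. Otherwise call it *stuck at* $\tau+1$. If it is stuck at $t$, then the owner of piece $t$ is rational, because an honest owner would have contributed. Her turn has also come, because the honest players have forwarded all the earlier pieces.

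Let $V_\ell$ consist of the setting, all coins other than the dealer's, all pieces and keys of the rational players, and pieces $1,\dots,\ell$. A run with $\tau=\ell$ never uses an honest piece with index above $\ell$. By induction on its steps, any other outcome of the dealing with the same $V_\ell$ produces the same run. Hence $V_\ell$ determines whether $\tau=\ell$, and in that case it determines all messages and guesses.

The *current stage* is the stage containing piece $\tau+1$. Let $W$ consist of $\tau$, $V_\tau$ and the value of the current stage, with one exception. We omit that value if the current stage is stage 1 of iteration $J$.

We claim that, given $W$, the law of $(r,y_1,\dots,y_R)$ is its law given the stage values in $W$. Any $n-1$ additive shares are independent of the value shared. The keys of $n-1$ players for a piece are independent of its constant term. So $V_\ell$ reveals the values of exactly those stages whose honest pieces all have index at most $\ell$, and nothing more about $(r,y_1,\dots,y_R)$. Every stage has an honest piece, so no stage after the current one is revealed. In the exceptional case the current stage is not revealed either, because its last piece belongs to $h$. This proves the claim.

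The copying rule of Table 1 is a reversible Markov chain with stationary law $D$. Since $s\sim D$, the candidates form the stationary chain whatever the value of $r$. They are therefore independent of $r$.

If $W$ shows $b_j=1$, then $s=y_j$. Otherwise $W$ shows candidates $y_1,\dots,y_a$ and the fact that $r\ge f$, where

- $(a,f)=(j,j)$ if the current stage is stage 1 of an iteration $j<J$;
- $(a,f)=(J-1,J)$ if it is stage 1 of iteration $J$;
- $(a,f)=(j,j+1)$ if it is stage 2 of iteration $j$.

In these cases,
$$\Pr(s=y\mid W)=\lambda\,\mathbf 1[y=y_a]+(1-\lambda)D(y),\qquad\lambda=\mathbb E[\beta^{\,r-a}\mid r\ge f].\tag{4.4}$$
If $f=a$, then $p_a\le\lambda\le p_a+\beta$. If $f=a+1$, then $\beta^2\le\lambda\le\beta$.

Finally, $W$ determines whether the run is stuck. This happens exactly when $\tau<T_J$ and $W$ shows no indicator 1.

**To show (3),** let $U_C^*$ be the utility that $C$ would get if everybody guessed $y_{j^*}$. Define its loss as $\Delta_C=U_C^*-u_C$. We prove that
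$$\mathbb E[\Delta_C\mid W]\ge\beta\quad\text{whenever the run is stuck.}\tag{4.5}$$
By (4.4), the guess of $C$ is right with probability at most $\lambda+d$. By Definition 3.3, $\mathbb E[u_C\mid W]\le u_C(\emptyset)+\lambda+d$. Since $y_{j^*}=s$ whenever $r\le J$,
$$\mathbb E[\Delta_C\mid W]\ge g\Pr(r\le J\mid r\ge f)-\lambda-d.$$
In a stuck run $f\le J$. We also have $d\le\beta$.

**Case 1: $a=f=J_k$ for some $k<h$.** Here $\lambda\le\alpha+\beta$ and $J\ge f+w$. Thus $\Pr(r\le J\mid r\ge f)\ge1-(1-\beta)^w>\frac12$. The expected loss is at least $\frac g2-\frac g8-2\beta\ge\beta$.

**Case 2: any other stuck run.** Here $\lambda\le2\beta$ and $\Pr(r\le J\mid r\ge f)\ge p_J\ge\alpha$. The expected loss is at least $g\alpha-3\beta=5\beta$.

**To show (4),** call a prefix *settled* if it shows an indicator 1 or its next piece lies in a stage 2. Consider the longest prefix that $C$ has certified, and let $\hat y_C$ be the guess that Table 2 assigns to it. This prefix has length at least $\tau$. By (4.3), it contains no honest piece beyond $\tau$. Hence every stage value it shows is in $W$.

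Say that $C$ *errs* if this prefix is settled and $C$ does not guess $\hat y_C$.

In a complete run, the honest prefix and all certified prefixes are settled and give the guess $y_{j^*}$. Indeed, if $r<J$, each of them shows $y_r$, and it either shows $b_r=1$ or stops before $b_r$ is opened. If $r\ge J$, each of them shows $y_J$ and none shows $b_J$. Therefore
$$\text{in a complete run where nobody errs, everybody guesses }y_{j^*}\text{ and every }\Delta_C=0.\tag{4.6}$$

Suppose that the certified prefix of $C$ is settled. If it shows an indicator 1, then $s=\hat y_C$. Otherwise its next piece lies in stage 2 of some iteration $j$, and $\hat y_C=y_j$ is the last candidate in $W$. Then either $W$ shows $b_j=1$ or (4.4) applies with $a=j$. In all cases, given $W$, the value $\hat y_C$ has probability at least $\beta^2$ and each other value has probability at most $d$.

Now let $C$ guess $\hat y_C$ whenever it would have erred. This changes no message and no other guess. It gains at least $g$ if $s=\hat y_C$ and loses at most 1 if the old guess was right. Its expected gain, given that it would have erred, is at least $g\beta^2-d\ge g\beta^2/2$. By (E) and a union bound over the players, the probability $B$ that some coalition errs satisfies
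$$B\le\frac{2n\eta}{g\beta^2}.\tag{4.7}$$

**To show (5),** let $S_t$ be the probability that the run is stuck at an index $\ge t$. Then $S_{T+1}=0$.

Fix $t$, and let $k$ own piece $t$. Let $A$ be the event that $k$ is rational and her turn for piece $t$ comes. On $A$, let $\Delta$ be the loss of her coalition. The event $A$ is determined by $W$ and contains every run stuck at $t$. By (4.5) and (4.6),
$$\mathbb E[\Delta\mathbf 1_A]\ge\beta(S_t-S_{t+1})-B.$$

Consider the deviation in which her coalition always releases piece $t$ at its turn and then behaves as if $c_t=1$. The resulting messages and guesses have the original law conditioned on $c_t=1$. Neither $A$ nor $U^*_C$ depends on $c_t$, and outside $A$ the run does not depend on $c_t$. So (E) gives
$$\mathbb E[\Delta\mathbf 1_A]\le\mathbb E[\Delta\mathbf 1_A\mid c_t=1]+\eta.$$

On $A\cap\{c_t=1\}$, the honest players receive pieces $1,\dots,t$, so $\tau\ge t$. By (4.6), the loss is then zero unless the run is stuck at a later index or somebody errs. The loss is never more than 1. Hence
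$$\beta(S_t-S_{t+1})\le B+\eta+\frac{S_{t+1}+B}{\delta}.\tag{4.8}$$

Put $X_t=S_t+B+\eta$. Then (4.8) gives $X_t\le\frac3{\beta\delta}X_{t+1}$, and (4.7) gives $X_{T+1}\le6n\zeta/(g\beta^2)$. By (4.1), $X_1\le\varepsilon/2$.

By (1), (4.2) and (4.6), the probability that somebody guesses wrongly in the real game is at most
$$\zeta+\frac\varepsilon2+S_1+B\le\frac\varepsilon2+X_1\le\varepsilon.$$

**To show (6),** an equilibrium exists by Nash's theorem, since the game is finite. All $n$ shares determine $r$ and $y_r=s$. As in (2), any $n-1$ shares are independent of all the stage values.

An ideal run completes at most $r$ iterations. A real run therefore completes at most $\mathbb E[r]+\zeta R\le1/\beta+1$ in expectation. A share has $O(nR)$ field elements. By (4.1), each needs $O(T\log\frac1{\beta\delta}+\log\frac{M|Y|}\varepsilon)$ bits.

For $m<n$, the dealer runs Table 1 independently for each $N\in\{m,\dots,n\}$, using Shamir's $N$-out-of-$n$ sharing in place of additive sharing. A similar device appears in [10]. If $N$ players are active, they use copy $N$, delete the pieces of absent players and renumber the rest.

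Fewer than $m$ active players are rational. So $H$ is nonempty, and the rational players' shares in the other copies are independent of the secret and of copy $N$. Each stage of copy $N$ has one piece for each active player. All $N$ pieces determine its value, while any $N-1$ of them, together with the rational players' keys, reveal nothing. Parts (1) to (5) used only these properties of the sharing, so they apply with stages of length $N$. □

**Short secrets.** The bound on $d$ can be dropped if $D$ is uniform on $q\ge2$ values and the utilities are linear. By this we mean that $C$ gains $v$ for a correct guess and loses $v_k\ge0$ for each correct outsider $k$, where $v+\sum v_k\le1$ and $v-\sum v_k\ge g$. By (4.4), every guess in a stuck run is right with probability within $\lambda(1-1/q)$ of $1/q$. The expected loss in (3) is then at least $(1-1/q)(g\Pr(r\le J\mid r\ge f)-\lambda)\ge\beta$. The gain in (4) is at least $v\beta^2\ge g\beta^2$. The bound on $d$ was used nowhere else.

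## 5. REMOVAL OF THE FORCED MOVES

Forced moves were used only in (4.8). They ensure that whatever follows a released piece already happens with positive probability in equilibrium. The dealer can produce the same effect by occasionally giving a player a spare copy of someone else's piece.

In this section $m=n$, and $H$ is a fixed nonempty set known to the rational players. They certify pieces through $h=\min H$, as in Assumption 4(b), so their use of keys is unrestricted. We replace Assumption 5 with the following.

> **5′.** Before the run, each coalition may hand each honest player one string for each piece. Nobody else, including the scheduler, sees whether it does so.

A first round over synchronous private channels provides this. Set
$$K=\frac{10n}{g\beta^3},\qquad\theta=\frac\varepsilon{4nK},\qquad\delta_t=\theta^{3^t}.$$
After running Table 1, the dealer gives each non-owner of piece $t$ a *spare* copy with probability $\delta_t$, independently. An honest player starts by storing her spares, together with any handed strings that pass her check. She then follows Table 2, so she forwards these pieces only when they enter her prefix. In place of (4.1), we choose $\mathbb F$ so that $\zeta\le\delta_{T+1}$.

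**Theorem 2.** *Let $n\ge2$, let $g,\varepsilon\in(0,1)$, let the utilities have gap $g$, and let $d\le2^{-13}g^5$. Suppose that Assumptions 1–3, 4(b) and 5′ hold, and that the rational players know the nonempty set $H$. Then a Nash equilibrium exists, and in every Nash equilibrium all players guess the secret with probability at least $1-\varepsilon$. For any two secrets, the shares of any $n-1$ players are within statistical distance $\varepsilon$. There are at most $R$ iterations, and the shares have $2^{O(T)}\log(2M|Y|)$ bits.*

**Proof** The probability that some spare has index above $t$ is at most $\nu_t=2n\delta_{t+1}$. Secrecy is perfect when there are no spares, and $\nu_0\le\varepsilon$. Existence follows as before, and the share size follows from the choice of $\zeta$.

In the ideal game, we now also count a piece as exposed if a spare of it was dealt. Appendix A is unaffected. Define $S_t$ in this ideal game. Let $\Gamma_t$ be the ideal game conditioned on there being no spare with index above $t$. A Nash equilibrium of the real game satisfies (E) in $\Gamma_t$ with $\eta_t=2(\zeta+\nu_t)$.

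We prove $S_t\le\delta_t$ by downward induction from $S_{T+1}=0$. A run can be stuck at $t$ only if $t\le T_J$ and the owner of piece $t$ is rational. For every other $t$ we have $S_t=S_{t+1}$, so assume that both conditions hold.

Work in $\Gamma_t$ on the event $A=\{\tau\ge t-1\}$, and add the pattern of spares to $V_\ell$. Every spare of an honest piece has index at most $t-1\le\tau$, so (4.3) holds. There is no spare beyond $T_J$, so $\tau<T_J+n$. Thus parts (2) and (3) and statement (4.6) hold on $A$.

Each coalition learns from $h$ whether $A$ occurs, so it can confine the deviation of part (4) to $A$. The probability that $A$ occurs and somebody errs is therefore at most $B_t=2n\eta_t/(g\beta^2)$.

Let $c_t$ now indicate that $h$ received a spare of piece $t$. That spare has no effect until her prefix reaches length $t-1$. Hence $A$ does not depend on $c_t$, and neither does the run outside $A$. On $A\cap\{c_t=1\}$ we have $\tau\ge t$.

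The owner's coalition can hand piece $t$ to $h$ beforehand and otherwise keep its strategy. The resulting messages and guesses have the original law conditioned on $c_t=1$. The derivation of (4.8) therefore applies in $\Gamma_t$, with $B_t,\eta_t,\delta_t$ in place of $B,\eta,\delta$.

Passing from $\Gamma_t$ to the ideal game changes the probability of any event by at most $\nu_t$. We obtain
$$S_t\le S_{t+1}+\nu_t+\frac{2B_t+\eta_t+S_{t+1}+\nu_t}{\beta\delta_t}\le\frac K{\delta_t}\,(S_{t+1}+\zeta+\nu_t).$$
By induction, and since $\delta_{t+1}=\delta_t^3$, this is at most $K(2n+2)\delta_t^2\le\delta_t$.

There are no spares in $\Gamma_0$, so (4.2), (4.6) and (4.7) hold there, with $\eta_0$ in place of $\eta$. The failure probability in the real game is thus at most
$$\frac\varepsilon2+(\delta_1+\nu_0)+\frac{2n\eta_0}{g\beta^2}+(\zeta+\nu_0)\le\frac\varepsilon2+2nK\delta_1\le\varepsilon.\qquad\square$$

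Three features of Theorem 2 cannot be avoided. The arguments are standard and appear in Appendix B.

**Proposition 3.** *Consider any n-out-of-n scheme for a uniform secret, played without forced moves.*

1. *Suppose that there are at least two coalitions, each with utility 1 for a correct guess and 0 otherwise. If secrecy is perfect, there is a Nash equilibrium in which each is correct with probability $1/|Y|$. If the secrecy error is $\varepsilon$ and nobody is honest, there is one in which each is correct with probability at most $1/|Y|+\varepsilon$.*
2. *Let $n=2$, and suppose that one share allows a correct guess with probability at most $\frac12$. Let each player gain $\frac23$ for being right and $\frac13$ if the other is wrong. Suppose that both are right with probability at least $1-\varepsilon$ when both are honest, and also in some equilibrium for each of $H=\{1\}$ and $H=\{2\}$. If the honest run always ends within $L$ synchronous rounds, then $L\ge\log_2\frac1\varepsilon-2$.*

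## 6. CONCLUSION AND FUTURE WORK

Under our assumptions, an honest player who opens one valuable candidate and then stops makes every equilibrium of a bounded protocol nearly fair. We leave the following questions open.

- Can Theorem 2 be achieved with polynomial-size shares, or when the rational players do not know $H$?
- Can Assumption 4 be removed from Theorem 1?
- Does a similar guarantee survive crashes or trembles towards silence? Our induction amplifies small errors, and it does not cover these faults or malicious players.

## REFERENCES

[1] J. Halpern and V. Teague. Rational secret sharing and multiparty computation. STOC 2004.

[2] S. J. Ong, D. Parkes, A. Rosen and S. Vadhan. Fairness with an honest minority and a rational majority. TCC 2009.

[3] W. K. Moses Jr. and C. Pandu Rangan. Rational secret sharing over an asynchronous broadcast channel with information theoretic security. arXiv:1112.4033, 2011.

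[4] A. Shamir. How to share a secret. Communications of the ACM 22, 1979.

[5] S. Micali and a. shelat. Purely rational secret sharing. TCC 2009.

[6] S. D. Gordon and J. Katz. Rational secret sharing, revisited. SCN 2006.

[7] I. Abraham, D. Dolev, R. Gonen and J. Halpern. Distributed computing meets game theory. PODC 2006.

[8] G. Kol and M. Naor. Games for exchanging information. STOC 2008.

[9] V. Dani, M. Movahedi and J. Saia. Scalable mechanisms for rational secret sharing. arXiv:1205.0581, 2012.

[10] G. Fuchsbauer, J. Katz and D. Naccache. Efficient rational secret sharing in standard communication networks. TCC 2010.

[11] G. Asharov and Y. Lindell. Utility dependence in correct and fair rational secret sharing. CRYPTO 2009.

[12] M. Tompa and H. Woll. How to share a secret with cheaters. Journal of Cryptology 1, 1988.

[13] T. Rabin and M. Ben-Or. Verifiable secret sharing and multiparty protocols with honest majority. STOC 1989.

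[14] R. Selten. Reexamination of the perfectness concept for equilibrium points in extensive games. International Journal of Game Theory 4, 1975.

[15] D. Kreps, P. Milgrom, J. Roberts and R. Wilson. Rational cooperation in the finitely repeated prisoners' dilemma. Journal of Economic Theory 27, 1982.

[16] B. Dutta and A. Sen. Nash implementation with partially honest individuals. Games and Economic Behavior 74, 2012.

[17] R. Cleve. Limits on the security of coin flips when half the processors are faulty. STOC 1986.

## A. PROOF THAT FORGERIES ARE RARE

Run the real and ideal games with the same random choices. They agree until some check gets different verdicts. It suffices to bound the probability that the ideal run contains such a check.

In the ideal run, releases and honest messages contain only true exposed pieces, which pass both kinds of check. There are at most $M$ other checks. Consider one of them, in which a polynomial $Q$ is presented as the piece $P$. The verdicts can differ in two ways.

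**Case 1: $Q\ne P$, but $Q(x)=P(x)$ at the checker's point $x$.** The checker is honest or satisfies Assumption 4(a), so $x$ plays no part in the ideal run. It is therefore uniform on $\mathbb F\setminus\{0\}$ and independent of $P$ and $Q$. Since $Q-P$ has at most $n$ roots, this case has probability at most $n/(|\mathbb F|-1)$.

**Case 2: $Q=P$, but $P$ is not exposed.** So far the ideal run has depended on $P$ only through the keys of at most $n-1$ rational players. Condition on the run, those keys and $P(0)$. Then $P$ is uniform among the polynomials of degree at most $n$ with prescribed values at $n$ or fewer points. This case has probability at most $1/|\mathbb F|$.

A union bound gives $M(n+1)/(|\mathbb F|-1)=\zeta$. ∎

## B. PROOF OF PROPOSITION 3

For (1), let every coalition stay silent, use its shares only for guessing, and guess optimally. If one coalition deviates, another is still silent. The deviator's view can thus be generated from the shares of at most $n-1$ players. With perfect secrecy, every strategy is correct with probability $1/|Y|$. With no honest player, the view can be generated from the deviator's own shares. No deviation then helps, and those shares allow a correct guess with probability at most $1/|Y|+\varepsilon$.

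For (2), we use an early stopping argument in the style of Cleve [17]. Let $e_{i,j}$ be the error probability of honest player $i$ when the other player follows the protocol for $j$ rounds and then falls silent.

A rational player 1 can send for $j$ rounds, listen in round $j+1$, and guess as the honest program would if nothing more arrived. This earns $\frac23(1-e_{1,j+1})+\frac13e_{2,j}$. Her equilibrium utility is at most $\frac23+\frac\varepsilon3$. Hence $e_{2,j}\le2e_{1,j+1}+\varepsilon$, and the same holds with the players exchanged.

For $e_j=\max_ie_{i,j}$, this gives $e_j+\varepsilon\le2(e_{j+1}+\varepsilon)$. Since $e_0\ge\frac12$ and $e_L\le\varepsilon$, we conclude that $\frac12\le2^{L+1}\varepsilon$. ∎
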